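# A Sharp Square-Root Loss in Invariance Guarantees from Dimension-Free IQCs with Terminal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We quantify the conservatism of amplitude bounds obtained from quadratic storage functions and time-invariant integral quadratic constraints (IQCs) with a terminal cost and zero initial filter state. Started at rest, the triple momentum method for condition number $\kappa$ converges with rate $\theta=1-\kappa^{-1/2}$ and a constant of at most $2\sqrt\kappa$. For $\kappa\ge400$ and $\theta<\rho\le1$, we prove that the best constant certifiable at rate $\rho$ by any IQC valid in all dimensions has the exact order $\sqrt{\kappa/(\rho-\theta)}$. O'Shea-Zames-Falb multipliers attain this order. Their best constant is $O((\rho-\theta)^{-1/2})$ for every fixed controllable single-input single-output plant whose loop has rate $\theta<1$ uniformly in the dimension. A family of third-order plants shows that the loss is unbounded even for IQCs tailored to one scalar nonlinearity.

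## 1. INTRODUCTION

We study the feedback loop formed by the linear system
$$x_{t+1}=Ax_t+Bw_t,\qquad z_t=Cx_t\tag{1}$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$, $0\ne C\in\mathbb R^{1\times n}$, and the nonlinearity
$$w_t=\nabla f(z_t).\tag{2}$$
Here $f:\mathbb R^d\to\mathbb R$ belongs to $\mathcal S^0_{m,L}$ for real $m<L$. This means that $f-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex and that $\nabla f(0)=0$. We view $z_t,w_t$ as rows of length $d$ and $x_t$ as an $n\times d$ matrix, so that $(A,B,C)$ serves for all $d$.

Building on Scherer and Veenman (2018) and Scherer (2022), Scherer (2023) equips exponentially weighted O'Shea-Zames-Falb (OZF) multipliers with a convex family of terminal costs. Two linear matrix inequalities (LMIs) then deliver a matrix $X$ with
$$\|z_t\|^2\le\rho^{2t}\,\mathrm{trace}(x_0^\top Xx_0)\quad\text{for all }t\in\mathbb N_0.\tag{3}$$
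This describes an ellipsoid of safe initial states. We ask how far it can be enlarged by longer multipliers, by better terminal costs, or by entirely different integral quadratic constraints (IQCs).

Our main example is the triple momentum method of Van Scoy et al. (2018) in its usual two-state realization. Let $\kappa=L/m$ and $\theta=1-\kappa^{-1/2}$. Trajectories starting at rest satisfy $\|z_t\|\le2\sqrt\kappa\,\theta^t\|z_0\|$. Let $c_*(\rho)$ be the infimum of all $c$ such that the LMIs prove $\|z_t\|\le c\rho^t\|z_0\|$ for these trajectories, using any IQC that is valid for all $d$. With
$$\delta:=1-\theta^2/\rho^2,$$
we show that
$$\frac{\kappa}{1000\,\delta}\le c_*(\rho)^2\le\frac{48\,\kappa}{\delta}\qquad\text{for }\kappa\ge400,\ \ \theta<\rho\le1.\tag{4}$$
Hence the certified constant diverges as $\rho\downarrow\theta$, although the true one stays bounded. For plain invariance ($\rho=1$), it has the order $\kappa^{3/4}$, while the true one is at most $2\kappa^{1/2}$.

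The upper bound in (4) is achieved by the IQCs of Scherer (2023), so no other dimension-free IQC improves on them here by more than an absolute factor. It follows from a quantitative converse theorem for plants of arbitrary order. That theorem also shows that no controllable plant with a dimension-free rate $\theta<1$ exhibits a faster divergence.

Earlier work on the conservatism of OZF multipliers mainly concerns stability. Kharitenko and Scherer (2024) prove that the test is exact if $d$ is unrestricted, and Kharitenko (2026) shows that it is not exact for $d=1$. Van Scoy and Lessard (2019) construct worst-case trajectories for the rate under a given set of IQCs. The loss in (4) occurs although every rate $\rho\in(\theta,1]$ is certified and $d$ is unrestricted.

For transients, Mohammadi et al. (2023) combine IQCs with function values and obtain the correct order $\sqrt\kappa$ for Nesterov's method. Abdelsamed et al. (2026) obtain tight bounds on each fixed horizon with time-varying multipliers. We are not aware of an earlier lower bound on the certified transient constant of a fixed loop that diverges and covers all filters and terminal costs.

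Section 2 specifies the certificates under consideration. Section 3 develops a general lower bound, which is applied to the triple momentum method in Section 4. Matching certificates are constructed in Section 5, and Section 6 treats IQCs that only need to hold for one scalar nonlinearity.

**Notation.** We write $X[x]:=\mathrm{trace}(x^\top Xx)$, and $\|\cdot\|$ is the Euclidean, Frobenius or $l_2$ norm. Signals vanish at negative times unless stated otherwise, and $|p|_T^2:=\sum_{t<T}\|p_t\|^2$. A function of $\zeta$ that is analytic at zero acts on a signal $p$ by multiplying $\sum_tp_t\zeta^t$. A bar denotes exponential weighting, $\bar p_t:=\rho^{-t}p_t$, and $^*$ denotes complex conjugation. A square matrix is doubly hyperdominant (d.h.d.) if it has nonpositive off-diagonal entries and nonnegative row and column sums. We call $M$ $\rho$-d.h.d. if $(\rho^{-i-j}M_{ij})$ is d.h.d.

## 2. On Certificates with a Terminal Cost

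**Definition 1.** The loop has *rate* $\theta>0$ if there is a constant $c$ such that $\|x_t\|\le c\theta^t\|x_0\|$ for all $t$, all $d$, all $f\in\mathcal S^0_{m,L}$ on $\mathbb R^d$ and all trajectories of (1)-(2).

Fix $\rho>0$ and take any finite-dimensional filter
$$\xi_{t+1}=A_\Psi\xi_t+B_\Psi\begin{pmatrix}\bar z_t\\ \bar w_t\end{pmatrix},\qquad v_t=C_\Psi\xi_t+D_\Psi\begin{pmatrix}\bar z_t\\ \bar w_t\end{pmatrix},\qquad\xi_0=0 .$$
For symmetric $P$ and $Z$, the function $f$ satisfies the corresponding IQC if
$$J_T:=\sum_{t<T}P[v_t]-Z[\xi_T]\ge0\tag{5}$$
for all $T$ and all signals $z,w$ related by (2).

The series interconnection of $\bar x_{t+1}=\rho^{-1}(A\bar x_t+B\bar w_t)$, $\bar z_t=C\bar x_t$ with the filter has the state $\eta=\mathrm{col}(\xi,\bar x)$, the input $\bar w$ and the output $v$. We denote its matrices by $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$.

**Definition 2.** A *$\rho$-certificate for $f$* consists of an IQC satisfied by $f$ and a symmetric $\mathcal X$ such that, for all $\eta=\mathrm{col}(\xi,\bar x)$ and $\bar w$,
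$$\mathcal X[\mathcal A\eta+\mathcal B\bar w]-\mathcal X[\eta]+P[\mathcal C\eta+\mathcal D\bar w]\le0,\qquad\|C\bar x\|^2\le\mathcal X[\eta]+Z[\xi].\tag{6}$$
It is *dimension-free* if the IQC holds for all $d$ and all $f\in\mathcal S^0_{m,L}$. The lower right $n\times n$ block of $\mathcal X$ is denoted by $X$.

The conditions (6) are LMIs that do not depend on $d$. Summing the first one over time, and then using (5) and the second one, proves (3).

Throughout we use the coordinates
$$u:=\frac{Lz-w}{L-m},\quad y:=\frac{w-mz}{L-m},\qquad\text{so that}\quad z=u+y,\quad w=mu+Ly .$$
Signals related by (2) satisfy (Scherer, 2023, Section 3)
$$\sum_{i,j<T}M_{ij}\langle y_i,u_j\rangle\ge0\quad\text{for every d.h.d. matrix }M.\tag{7}$$

In the *OZF IQCs* of Scherer (2023, Section 4) with both lengths equal to $\nu$, the filter stores the last $\nu$ values of $\bar u$ and $\bar y$. Up to positive scaling and reindexing,
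$$J_T=\sum_{i,j<T}(M_T)_{ij}\langle\bar y_i,\bar u_j\rangle,\qquad(M_T)_{ij}=\lambda_{i-j}-E_{T-i,T-j},\tag{8}$$
where $\lambda_k=0$ for $|k|>\nu$ and $E_{kl}=0$ for $\max(k,l)>\nu$. It is shown there that this IQC is dimension-free if $M_{2\nu+1}$ is $\rho$-d.h.d. and $\sum_k\lambda_k\rho^{\pm k}\ge0$. The latter two conditions follow from the middle row and column of $M_{2\nu+1}$.

An *OZF certificate* uses such an IQC and satisfies both LMIs strictly. These are the hypotheses of the invariance theorem in Scherer (2023, Section 5) with the weights $\alpha=0$, $\beta=1$.

We also need a standard interpolation fact (Taylor et al., 2017).

**(I)** If $g$ is closed, proper and convex with $0\in\partial g(0)$ and $y_t\in\partial g(u_t)$ for $0\le t\le T$, then (2) holds at these times for some $f\in\mathcal S^0_{m,L}$.

Indeed, the Moreau envelope $g_1(z):=\min_u\,[g(u)+\frac12\|z-u\|^2]$ lies in $\mathcal S^0_{0,1}$ and satisfies $\nabla g_1(u_t+y_t)=y_t$. We can thus take $f=\frac m2\|\cdot\|^2+(L-m)g_1$.

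## 3. Lower Bounds for Arbitrary IQCs

A certificate proves more than (3). It also bounds the response to repeated kicks that are uncorrelated with the past. This mechanism is familiar from robust $H_2$ analysis (e.g., Michalowsky et al., 2021), and we use it to bound $X$ from below.

**Lemma 3.** Consider a $\rho$-certificate for $f$ and let $b\in\mathbb R^n$. Suppose that $z_t=Cx_t$, $w_t=\nabla f(z_t)$ and
$$x_t=Ax_{t-1}+Bw_{t-1}+b\phi_t\quad\text{for }t=1,\dots,T,$$
where the row $\phi_t$ is orthogonal to all rows of $x_j$ and $w_j$ with $0\le j<t$. Then
$$\rho^{-2T}\|z_T\|^2\le X[x_0]+X[b]\sum_{t=1}^T\rho^{-2t}\|\phi_t\|^2.\tag{9}$$
If instead $d=1$, $x_0$ is deterministic, and the $\phi_t$ are independent centered random variables with finitely many values, then (9) holds in expectation.

**Proof.** Drive the filter with $\bar z,\bar w$. Then $\eta_t=\eta_t^-+\mathrm{col}(0,b)\bar\phi_t$, where $\eta_t^-:=\mathcal A\eta_{t-1}+\mathcal B\bar w_{t-1}$. The rows of $\eta_t^-$ are linear combinations of the rows of $x_j,w_j$ with $j<t$. Hence the cross term in $\mathcal X[\eta_t]$ vanishes (in expectation, for random kicks), and
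$$\mathcal X[\eta_t]=\mathcal X[\eta_t^-]+X[b]\|\bar\phi_t\|^2\le\mathcal X[\eta_{t-1}]-P[v_{t-1}]+X[b]\|\bar\phi_t\|^2 .$$
Now sum over $t$ and apply (5) and the second inequality in (6). ∎

The next result turns a single trajectory of the linear system into a lower bound. This trajectory need not satisfy (2) for any $f$.

**Theorem 4.** Let $\rho_+>\rho$. Let $(x,w,z)$ be a trajectory of (1) with $d=1$ and $\sum_t\rho_+^{-2t}(\|x_t\|^2+w_t^2)<\infty$. Suppose that the correlations
$$c_k:=\sum_{t\ge0}\rho_+^{-2t}y_{t+k}u_t$$
satisfy $c_0\ge0$ and $c_k\le c_0$ for all $k\in\mathbb Z$. Then every dimension-free $\rho$-certificate satisfies
$$X[x_0]\ge\Big(1-\frac{\rho^2}{\rho_+^2}\Big)\sum_{t\ge0}\rho_+^{-2t}z_t^2 .$$

**Proof.** Let $(e_j)$ be the standard basis of $l_2(\mathbb Z)$, viewed as rows. For $t\in\mathbb Z$, define
$$\hat x_t:=\sum_{j\le t}\rho_+^j\,x_{t-j}e_j,$$
and define $\hat w_t,\hat z_t,\hat u_t,\hat y_t$ in the same way. These series converge, and
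$$\hat x_t=A\hat x_{t-1}+B\hat w_{t-1}+x_0\,\rho_+^te_t,\qquad\langle\hat y_{t+k},\hat u_t\rangle=\rho_+^{2t}c_k .$$
Moreover, $e_t$ is orthogonal to the rows of $\hat x_j,\hat w_j$ for $j<t$.

Fix $T$. The rows of $\hat x_t,\hat w_t,e_t$ with $0\le t\le T$ span a finite-dimensional space, which we identify isometrically with $\mathbb R^d$. On this space let
$$g(u):=\max\{0,\langle\hat y_0,u\rangle,\dots,\langle\hat y_T,u\rangle\}.$$
The hypothesis on $c_k$ gives $g(\hat u_t)=\langle\hat y_t,\hat u_t\rangle$, and hence $\hat y_t\in\partial g(\hat u_t)$, for $0\le t\le T$. Clearly $0\in\partial g(0)$. By (I), we can apply Lemma 3 with $b=x_0$ and get
$$(\rho_+/\rho)^{2T}\sum_{t\ge0}\rho_+^{-2t}z_t^2\le X[\hat x_0]+X[x_0]\sum_{t=1}^T(\rho_+/\rho)^{2t}.$$
The number $X[\hat x_0]$ does not depend on $T$. Divide by $(\rho_+/\rho)^{2T}$ and let $T\to\infty$. ∎

## 4. The Triple Momentum Method

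Let $0<m<L$, $\kappa=L/m$ and $\theta=1-\kappa^{-1/2}$. The method is the loop with
$$A=\begin{pmatrix}1+\beta&-\beta\\1&0\end{pmatrix},\quad B=\begin{pmatrix}-\alpha\\0\end{pmatrix},\quad C=\begin{pmatrix}1+\gamma&-\gamma\end{pmatrix},\tag{10}$$
where $\alpha=\frac{1+\theta}L$, $\beta=\frac{\theta^2}{2-\theta}$ and $\gamma=\frac\beta{1+\theta}$. It starts *at rest* if $x_0=\mathbf 1z_0$ with $\mathbf 1:=\mathrm{col}(1,1)$.

Eliminating the state shows that the input-output relation of (1) is
$$(1-\zeta)(1-\beta\zeta)z+\alpha\zeta(1+\gamma-\gamma\zeta)w=\ell_0+\ell_1\zeta ,$$
where $\ell_0,\ell_1$ depend linearly on $x_0$. At rest, $\ell_0=z_0$ and $\ell_1=-\beta z_0$, because $A\mathbf 1=\mathbf 1$ and $C\mathbf 1=1$. Inserting $z=u+y$ and $w=mu+Ly$ gives the equivalent relation
$$(1-\theta\zeta)\tilde u+(1+\theta\zeta)y=\ell_0+\ell_1\zeta,\qquad\tilde u:=(1-\theta^2\zeta)u.\tag{11}$$

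For any plant, we put $A_c:=A+\frac{L+m}2BC$ and $B_c:=\frac{L-m}2B$, so that
$$x_{t+1}=A_cx_t+B_c(y_t-u_t).\tag{12}$$
For (10), averaging the polynomials that multiply $u$ and $y$ in (11) gives $\det(I-\zeta A_c)=1-\frac{\theta^2}2\zeta+\frac{\theta^3}2\zeta^2$. Hence both eigenvalues of $A_c$ have modulus $\sqrt{\theta^3/2}<\theta$.

The rate in the next lemma is due to Van Scoy et al. (2018). We include a proof because we need the constant.

**Lemma 5.** The loop defined by (10) has rate $\theta$. For all $d$ and $f\in\mathcal S^0_{m,L}$, its trajectories satisfy
$$\|z_t\|\le\sqrt\kappa\,\big(\|\ell_0\|+\|\ell_1\|/\theta\big)\,\theta^t .$$
In particular, $\|z_t\|\le2\sqrt\kappa\,\theta^t\|z_0\|$ if the method starts at rest.

**Proof.** Put $p:=y+\tilde u$, $q:=y-\tilde u$ and $c:=\|\ell_0\|+\|\ell_1\|/\theta$. By (11),
$$p_0=\ell_0,\qquad p_1=\ell_1-\theta q_0,\qquad p_{t+1}=-\theta q_t\quad(t\ge1).$$
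The weighted off-by-one IQC of Lessard et al. (2016), which is an instance of (7), reads
$$\sum_{t=0}^T\theta^{-2t}(\|p_t\|^2-\|q_t\|^2)=4\sum_{t=0}^T\theta^{-2t}\langle y_t,u_t-\theta^2u_{t-1}\rangle\ge0 .$$
For $T=0$ we get $\|q_0\|\le\|\ell_0\|$. For $T\ge1$ the sum telescopes, and
$$\theta^{-2T}\|q_T\|^2\le\|\ell_0\|^2+\|\ell_1/\theta\|^2-2\langle\ell_1/\theta,q_0\rangle\le c^2.\tag{13}$$
Thus $p_t$, $q_t$ and $\tilde u_t$ have norm at most $c\theta^t$. The bound on $z_t$ follows from $z_t=p_t+\sum_{k\ge1}\theta^{2k}\tilde u_{t-k}$ and $1/(1-\theta)=\sqrt\kappa$. At rest, $\beta<\theta$ gives $c\le2\|z_0\|$. Finally, the rate of the state follows from (12), $\|w_t\|\le L\|z_t\|$ and the eigenvalues of $A_c$. ∎

Consequently, (3) is true for $\rho=\theta$ and the matrix defined by $X[x_0]=2\kappa(\|\ell_0\|^2+\|\ell_1/\theta\|^2)$, for which $X[\mathbf 1]\le4\kappa$. The following loss is therefore not caused by the use of ellipsoids.

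**Theorem 6.** Consider (10) with any $\kappa>1$. If $\rho>\theta$ and $\delta=1-\theta^2/\rho^2\le\theta^2/8$, then every dimension-free $\rho$-certificate satisfies
$$X[\mathbf 1]\ge\frac{\theta^2}{16(2-\theta)^2}\cdot\frac1{\delta\,(1-\theta+3\delta)^2}.\tag{14}$$
No dimension-free $\theta$-certificate exists.

**Proof.** Set $\mu:=1-\delta$ and $\rho_+:=\theta/\mu$, so that $1-\rho^2/\rho_+^2=\delta$. Further define
$$\varepsilon:=1-\mu^2,\quad\tau:=\sqrt\varepsilon,\quad h:=4\varepsilon/\theta,\quad a:=1+h,\quad s:=(2-\theta)h .$$
From $\varepsilon\le2\delta\le\theta^2/4$ we infer $\mu^2\ge\frac34$, $\tau\le\frac12$ and $h\le2\tau$.

*The trajectory.* Choose
$$\begin{array}{lll}y_0=1+s,&y_1=-\theta(a-\tau),&y_t=0\quad(t\ge2),\\[2pt] \tilde u_0=-1,&\tilde u_1=-\theta(a+\tau),&\tilde u_t=-2\tau\theta^t\quad(t\ge2).\end{array}$$
These signals satisfy (11) with $\ell_0=s$ and $\ell_1=\theta(s-2h)=-\beta s$. They thus define a trajectory of (1) with $x_0=s\mathbf 1$. We have $u_t=-\theta^tU_t$, where
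$$U_0=1,\qquad U_1=\theta+a+\tau,\qquad U_{t+1}=\theta U_t+2\tau\quad(t\ge1).$$
All signals are $O(\theta^t)$, including $x$ by (12). The summability assumption of Theorem 4 therefore holds.

*The correlations.* We have $c_k=0$ for $k\ge2$, $c_1=\theta(a-\tau)>0$, and
$$c_{-k}=\rho_+^{-2k}\theta^k\big[\mu^2(a-\tau)U_{k+1}-(1+s)U_k\big]\quad\text{for }k\ge0 .$$
Using $2h-s=4\varepsilon$ and $\mu^2h\ge3\varepsilon$, we obtain
$$\begin{aligned}c_0-c_1&=\mu^2(a^2-\tau^2)-1-s-\varepsilon\theta(a-\tau)\\&=4\varepsilon-\varepsilon(1+2h)+\mu^2h^2-\mu^2\varepsilon-\varepsilon\theta(a-\tau)\\&\ge\varepsilon-3\varepsilon h+\mu^2h^2>0 .\end{aligned}$$

Next we show $c_{-k}\le0$ for $k\ge1$. Since $1+s\ge a$, it suffices to prove $U_{k+1}/U_k\le a/(a-\tau)$. The sequence $(U_k)_{k\ge1}$ is positive and monotone, and the claim is obvious if it is nonincreasing. Otherwise,
$$\frac{U_{k+1}}{U_k}=\theta+\frac{2\tau}{U_k}\le\theta+\frac{2\tau}{\theta+a+\tau}\le1+\frac{2\tau}{1+a+\tau}\le1+\frac\tau{a-\tau}.$$
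The second inequality holds since $t\mapsto t+2\tau/(t+a+\tau)$ increases on $[0,1]$. The third is equivalent to $h\le3\tau$. Hence Theorem 4 applies.

*The energy.* For $t\ge1$, both $u_t$ and $y_t$ are nonpositive. Together with $U_1\ge2\tau$, this yields $|z_t|\ge2\tau\theta^t\frac{1-\theta^t}{1-\theta}$ for all $t\ge0$. The weights $\varepsilon\mu^{2t}$ sum to one, so Jensen's inequality gives
$$\sum_{t\ge0}\rho_+^{-2t}z_t^2\ge4\sum_{t\ge0}\varepsilon\mu^{2t}\Big(\frac{1-\theta^t}{1-\theta}\Big)^2\ge\frac4{(\mu^{-2}-\theta)^2}\ge\frac4{(1-\theta+3\delta)^2}.$$
The last step uses $\mu^{-2}=1+\varepsilon/\mu^2\le1+3\delta$. By Theorem 4, $s^2X[\mathbf 1]\ge4\delta/(1-\theta+3\delta)^2$. Since $s\le8(2-\theta)\delta/\theta$, this proves (14).

For a $\theta$-certificate, we can use the same trajectory with any $\delta\in(0,\theta^2/8]$, because $1-\theta^2/\rho_+^2\ge\delta$. Then (14) holds for all these $\delta$, which is impossible. ∎

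The source of the loss is visible in (13). The off-by-one multiplier has no margin at any frequency for the rate $\theta$ (see also Pasechnyuk-Vilensky and Takáč, 2026, Section 7.1). This leaves a term that is linear in $q_0$. Lemma 5 controls it by invoking the sector inequality once more, at $t=0$ only. Theorem 6 shows that no dimension-free choice of filter, running cost and terminal cost can replace this step.

## 5. Constructing Matching Certificates

We return to an arbitrary plant (1) and assume throughout this section that the loop has rate $\theta\in(0,1)$. Quadratic functions $f$ show that $A+kBC$ has spectral radius at most $\theta$ for $m\le k\le L$. For $\rho>\theta$, we can thus define
$$G_\rho(\zeta):=\zeta C(\rho I-\zeta A_c)^{-1}B_c,\qquad W_\rho:=\sum_{t\ge0}\rho^{-2t}(CA_c^t)^\top CA_c^t ,$$
and $G_\rho$ is analytic on the closed unit disc.

The first two lemmas adapt known tools. Lemma 7 combines the Gram matrix argument of performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017) with the averaging of multipliers in Kharitenko and Scherer (2023). Lemma 8 rests on the ladder-height factorization for random walks (Feller, 1971, Chapter XII).

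**Lemma 7.** For $\rho\in(\theta,1)$, there is a real Laurent polynomial $\lambda(\zeta)=\sum_k\lambda_k\zeta^k$ with $\lambda_k\le0$ for $k\ne0$, $\lambda(\rho^{\pm1})>0$, and
$$\mathrm{Re}\big[\lambda\,(1-G_\rho)(1+G_\rho)^*\big]>0\quad\text{on }|\zeta|=1.\tag{15}$$

**Proof.** With $c$ from Definition 1, choose $N\ge1$ such that $c\theta^N<\rho^N$. Consider the convex cone of all quadratic forms
$$\tau(\|\bar x_N\|^2-\|\bar x_0\|^2)+\sum_{i,j<N}M_{ij}\bar y_i\bar u_j\tag{16}$$
in $(\bar x_0,\bar w_0,\dots,\bar w_{N-1})\in\mathbb R^{n+N}$, where $\tau\ge0$ and $M$ is $\rho$-d.h.d.

Suppose that none of them is negative definite. By separation, some nonzero positive semidefinite matrix has a nonnegative inner product with each of them. Factorizing this matrix gives a nonzero trajectory of (1) on $\{0,\dots,N\}$ with $d=n+N$, which satisfies $\|\bar x_N\|\ge\|\bar x_0\|$ and (7) for $T=N$.

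The inequalities (7) include those which express that the pairs $(u_t,y_t)$, together with $(0,0)$, are cyclically monotone. Every cyclically monotone set lies in the graph of the subdifferential of a closed proper convex function (Rockafellar, 1970, Theorem 24.8). By (I), we have found a trajectory of (1)-(2). The choice of $N$ forces $x_0=0$, so the trajectory vanishes, a contradiction.

Hence some form (16) is negative definite. For $|\zeta|=1$, evaluate its Hermitian extension on the nonzero complex trajectory
$$\bar x_t=2\zeta^{1-t}(\rho I-\zeta A_c)^{-1}B_c,\qquad\bar y_t=(G_\rho+1)\zeta^{-t},\qquad\bar u_t=(G_\rho-1)\zeta^{-t}.$$
This proves (15) for $\lambda(\zeta):=\sum_{i,j}M_{ij}\zeta^{i-j}$. The row sums give $\lambda(\rho)=\sum_i\rho^{2i}\sum_j\rho^{-i-j}M_{ij}\ge0$, and the column sums give $\lambda(1/\rho)\ge0$. A small increase of $\lambda_0$ makes both inequalities strict and preserves (15). ∎

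**Lemma 8.** Up to a positive factor, $\lambda$ in Lemma 7 equals $R(\zeta)Q(1/\zeta)$ with real polynomials $R,Q$ such that
$$R_0=Q_0=1,\qquad R_k,Q_k\le0\ \ (k\ge1),\qquad R(1/\rho)>0,\quad Q(1/\rho)>0.$$
For every $T$, the matrix with entries $\sum_{t<T}Q_{t-i}R_{t-j}$, $0\le i,j<T$, is $\rho$-d.h.d.

**Proof.** Since $s\mapsto\lambda(e^s)$ is concave, $\lambda$ is positive on $[\rho,1/\rho]$. After scaling, $\lambda=1-H$, where $H$ has nonnegative coefficients and $H(1)<1$.

Start from $H_+=H_-=0$ and iterate
$$H_+'+H_-':=H+H_+H_-,$$
where $H_+'$ collects the positive powers of $\zeta$ and $H_-'$ the others. The range of powers stays bounded, and the coefficients are nondecreasing along the iteration. If $H_\pm(1)\le H(1)$, then
$$H_\pm'(1)\le H(1)+H_+(1)H_-(1)-H_\mp(1)\le H(1).$$
The iteration thus converges, and the limits satisfy $\lambda=(1-H_+)(1-H_-)$. Both factors are positive at $1$, and hence on $[\rho,1/\rho]$. Normalizing their constant terms gives $R$ and $Q$.

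The sum $\sum_tQ_{t-i}R_{t-j}$ over all $t$ is a positive multiple of $\lambda_{i-j}$, and its terms with $t\ge T$ are nonnegative. So the off-diagonal entries of the matrix are nonpositive. The partial sums $s_t:=\sum_{k\le t}R_k\rho^k$ are positive and nonincreasing. Therefore
$$\sum_{j=0}^{T-1}\rho^{-j}\sum_{t<T}Q_{t-i}R_{t-j}=\sum_{t=i}^{T-1}Q_{t-i}\rho^{-t}s_t\ge\rho^{-i}s_i\,Q(1/\rho)\ge0 .$$
Exchanging $Q$ and $R$ handles the column sums. ∎

The main step is the choice of the terminal cost. We average, with geometric weights, the IQCs obtained by stopping the factorized supply at the times $T,T-1,T-2,\dots$. For $\theta<\rho\le1$ and $\delta=1-\theta^2/\rho^2$, put
$$\omega:=\frac{24}{(1-\theta)^2\,\delta}.$$

**Lemma 9.** For $\theta<\rho\le1$, there are an OZF IQC and an $\varepsilon_0>0$ such that
$$\bar z_T^2+J_T+\varepsilon_0|\bar y-\bar u|_T^2\le\omega\|r\|^2\tag{17}$$
for all $T\in\mathbb N_0$, all $r\in l_2$ and all scalar signals with $\bar z=\bar u+\bar y=r+G_\rho(\bar y-\bar u)$.

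**Proof.** Apply Lemmas 7 and 8 at a rate $\rho_-\in(\theta,\rho)$, and let $\mu:=\rho_-/\rho$.

*A contraction.* Define $\Phi:=(1+G_{\rho_-})Q$ and $\Lambda:=(1-G_{\rho_-})R$. On the closed unit disc we have $|Q-1|<1$ and $|R-1|<1$. Moreover,
$$1+G_{\rho_-}=\frac{\det(\rho_-I-\zeta(A+mBC))}{\det(\rho_-I-\zeta A_c)}$$
has no zero there. By (15), the analytic function $\Lambda/\Phi$ has a positive real part on the circle, and hence on the disc. Thus $S:=(\Phi-\Lambda)/(\Phi+\Lambda)$ satisfies $|S|\le1$ and $S(0)=0$. Since $2QR=\Phi R+\Lambda Q$, we also have
$$F:=\frac{2QR}{\Phi+\Lambda}=1+\frac{1+S}2(R-1)+\frac{1-S}2(Q-1),\qquad|F|\le1+\sqrt2 .$$

Introduce the signals
$$\tilde u:=R(\mu\zeta)\bar u,\qquad\tilde y:=Q(\mu\zeta)\bar y,\qquad p:=\tilde y+\tilde u,\qquad q:=\tilde y-\tilde u .$$
Because $G_\rho(\zeta)=G_{\rho_-}(\mu\zeta)$, the relation $(1+G_\rho)\bar u+(1-G_\rho)\bar y=r$ becomes
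$$p=S(\mu\zeta)q+F(\mu\zeta)r.$$
By the Schwarz lemma, $S(\mu\zeta)/\zeta$ is bounded by $\mu$ on the disc. With $\Gamma:=(1+\sqrt2)^2\|r\|^2/(1-\mu^2)$, causality then gives
$$|p|_{j+1}\le\mu|q|_j+\sqrt{(1-\mu^2)\Gamma}.\tag{18}$$

*Pointwise bounds.* Let $\sigma_j:=|p|_j^2-|q|_j^2=4\sum_{t<j}\tilde y_t\tilde u_t$. By Cauchy-Schwarz, (18) implies $|p|_{j+1}^2\le|q|_j^2+\Gamma$. Since $q_{j-1}^2+\sigma_j=p_{j-1}^2+\sigma_{j-1}$, we conclude that
$$p_j^2\le\Gamma-\sigma_j\quad\text{and}\quad q_{j-1}^2\le\Gamma-\sigma_j\qquad\text{for all }j\in\mathbb Z.\tag{19}$$

As $\sum_{k\ge1}|R_k|\rho_-^{-k}\le1$, induction shows that the $k$th Taylor coefficient of $1/R$ lies in $[0,\rho_-^k]$. The same is then true for $1/R(\mu\zeta)$, and likewise for $1/Q(\mu\zeta)$. With $|\tilde u_t|+|\tilde y_t|\le|p_t|+|q_t|$, we get
$$|\bar z_T|\le|p_T|+\sum_{k\ge1}\rho_-^k\big(|\tilde u_{T-k}|+|\tilde y_{T-k}|\big)\le\sum_{k\ge0}\rho_-^k\big(|p_{T-k}|+|q_{T-k-1}|\big).$$
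By (19) and Cauchy-Schwarz,
$$\bar z_T^2\le\sum_{k\ge0}\pi_k(\Gamma-\sigma_{T-k}),\qquad\pi_k:=\frac{4\rho_-^k}{1-\rho_-}.\tag{20}$$

*Truncation.* Put $D:=2\Gamma-\sigma_T$, and note that $D\ge\Gamma$ by (19). Convexity of the square and (18) give $|p|_T^2\le\mu|q|_T^2+2\Gamma$, that is, $(1-\mu)|q|_T^2\le D$. Hence $|q|_T^2$, $|p|_T^2$ and all $\Gamma-\sigma_j$ with $j\le T$ are at most $2D/(1-\mu)$. Since $1/R$ and $1/Q$ are bounded on the disc, $|\bar y-\bar u|_T^2$ is also at most a fixed multiple of $D$.

Given $\varepsilon_1>0$, we can therefore choose $k_0$ and $\varepsilon_0>0$, independently of $T$ and the signals, such that both $\varepsilon_0|\bar y-\bar u|_T^2$ and the tail $k>k_0$ in (20) are at most $\varepsilon_1D$. With
$$J_T:=2\varepsilon_1\sigma_T+\sum_{k=0}^{k_0}\pi_k\sigma_{T-k},$$
the left-hand side of (17) is then at most $\big(4(1-\rho_-)^{-2}+4\varepsilon_1\big)\Gamma$. Since $4(1+\sqrt2)^2<24$, this proves (17) if $\rho_-$ is close to $\theta$ and $\varepsilon_1$ is small.

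*Admissibility.* By construction,
$$J_T=\sum_{t<T}\sum_{k,l=0}^\nu\Theta_{kl}\,\bar y_{t-k}\bar u_{t-l}$$
for some $\nu$ and some matrix $\Theta$, both independent of $T$. Extend $\Theta$ by zeros. Then $J_T$ has the form (8), with the multiplier coefficients $\sum_l\Theta_{l,l+k}$ and with $E_{kl}=\sum_{t\ge0}\Theta_{k+t,l+t}$.

By Lemma 8, each sum $\sum_{t<j}\mu^{-2t}\tilde y_t\tilde u_t$ is a bilinear form in the unweighted signals $(y,u)$ with a d.h.d. matrix. Since $\mu^{2t}$ decreases, summation by parts expresses $\sigma_j$, and hence $J_T$, as a nonnegative combination of such forms. Thus $M_T$ is $\rho$-d.h.d. for all $T$. ∎

**Theorem 10.** Suppose that the loop has rate $\theta\in(0,1)$, and let $\theta<\rho\le1$ and $\varepsilon>0$. Then there is an OZF $\rho$-certificate, of some finite length, with
$$X\preceq\frac{24}{(1-\theta)^2(1-\theta^2/\rho^2)}\,W_\rho+\varepsilon I.\tag{21}$$

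**Proof.** We take the IQC of Lemma 9 and construct $\mathcal X$ as a required supply (Willems, 1972). Let $d=1$ and abbreviate $a_t:=\bar y_t-\bar u_t$.

A *history* consists of a horizon $T\in\mathbb N_0$, inputs $a_0,\dots,a_{T-1}$ and kicks $\phi_0,\dots,\phi_T\in\mathbb R^n$. It generates
$$\bar x_0=\phi_0,\qquad\bar x_{t+1}=\rho^{-1}(A_c\bar x_t+B_ca_t)+\phi_{t+1},$$
together with the filter response from $\xi_0=0$. For all $t\ge0$, including $t>T$, define
$$r_t:=\sum_{j\le\min(t,T)}C(A_c/\rho)^{t-j}\phi_j .$$
If $a$ and $\phi$ are continued by zero, then $\bar z=r+G_\rho a$. Hence (17) applies.

Both $A_c/\rho$ and the nilpotent matrix $A_\Psi$ are stable. So there is an $\varepsilon_2>0$ such that all histories satisfy
$$\varepsilon_2\big(|\eta|_{T+1}^2+|a|_T^2\big)\le\varepsilon\|\phi\|^2+\varepsilon_0|a|_T^2.$$
Assign to each history the cost
$$\Omega:=\omega\|r\|^2+\varepsilon\|\phi\|^2-\sum_{t<T}\big(P[v_t]+\varepsilon_2\|\eta_t\|^2+\varepsilon_2a_t^2\big).$$
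By (17) and the definition of $J_T$ in (5),
$$\Omega\ge\bar z_T^2-Z[\xi_T]+\varepsilon_2\|\eta_T\|^2.\tag{22}$$

Let $V_T(\eta)$ be the infimum of $\Omega$ over the histories of horizon $T$ with $\eta_T=\eta$. Since $C\ne0$, kicks and inputs can generate arbitrary values of $\bar u_t$ and $\bar y_t$, and $\phi_T$ fixes $\bar x_T$. Thus every $\eta$ is reached if $T\ge\nu$. For these $T$, the function $V_T$ is a partial infimum of a quadratic form and is finite by (22). It is therefore a quadratic form.

Prepending a zero step shows $V_{T+1}\le V_T$. By (22), $V_T$ converges to a quadratic form $\mathcal X[\cdot]$, which satisfies the second LMI in (6) strictly.

Appending a step without a kick leaves $r$ unchanged. Consequently,
$$\mathcal X[\mathcal A\eta+\mathcal B\bar w]\le\mathcal X[\eta]-P[\mathcal C\eta+\mathcal D\bar w]-\varepsilon_2(\|\eta\|^2+a^2).$$
Since $(\eta,\bar w)\mapsto(\eta,a)$ is invertible, the first LMI is strict as well. Finally, the history with $T=0$ and $\phi_0=x$ gives $X[x]\le\omega W_\rho[x]+\varepsilon\|x\|^2$. ∎

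The constant in (21) depends neither on the order of the plant nor on the constant in Definition 1. By the next result, its dependence on $1-\theta$ and on $\delta$ cannot be improved.

**Corollary 11.** Consider (10) with $\kappa\ge400$ and $\theta<\rho\le1$. Every dimension-free $\rho$-certificate satisfies $X[\mathbf 1]\ge\kappa/(1000\delta)$. On the other hand, $W_\rho[\mathbf 1]<2$, and some OZF $\rho$-certificate satisfies $X[\mathbf 1]\le48\kappa/\delta$. In particular, (4) holds.

**Proof.** We have $\theta\ge0.95$, and hence $\delta\le1-\theta^2\le\min\{\theta^2/8,\,2(1-\theta)\}$. The lower bound follows from (14), since $1-\theta+3\delta\le7/\sqrt\kappa$ and $16\cdot49\cdot(1.05/0.95)^2<1000$.

Let $b:=\beta/\theta\in(0,1)$. By (11) with $u=y$, the sequence $\theta^{-t}CA_c^t\mathbf 1$ has the generating function $(1-b\zeta)/(1-\frac\theta2\zeta+\frac\theta2\zeta^2)$. The formula for the $H_2$ norm of a second-order system gives
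$$W_\rho[\mathbf 1]\le\sum_{t\ge0}\theta^{-2t}(CA_c^t\mathbf 1)^2=\frac{1+b^2+\frac\theta2(1-b)^2}{(1-\frac\theta2)(1+\theta)}<2 .$$
Now apply Lemma 5 and Theorem 10 with a small $\varepsilon$. ∎

**Corollary 12.** Suppose that the loop has rate $\theta\in(0,1)$ and that $(A,B)$ has no uncontrollable eigenvalue of modulus $\theta$. Then there is a constant $c$ such that, for each $\rho\in(\theta,1]$, some OZF $\rho$-certificate satisfies $X\preceq\frac c{\rho-\theta}I$.

**Proof.** Let $\rho\in(\theta,1)$ and take $\lambda$ from Lemma 7. Adding the inequalities $\lambda(\rho^{\pm1})>0$ gives $\sum_{k\ne0}|\lambda_k|\le\frac{2\rho}{1+\rho^2}\lambda_0$. On the unit circle, this implies $\mathrm{Re}\,\lambda>0$ and $|\mathrm{Im}\,\lambda|\le\frac{2\rho}{(1-\rho)^2}\mathrm{Re}\,\lambda$. Since $(1-G_\rho)(1+G_\rho)^*=1-|G_\rho|^2-2i\,\mathrm{Im}\,G_\rho$, inequality (15) yields
$$|G_\rho|^2-1\le\frac{4\rho}{(1-\rho)^2}|G_\rho|\quad\text{on }|\zeta|=1.$$
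So $G_\rho$ stays bounded on the circle as $\rho\downarrow\theta$, and $C(sI-A_c)^{-1}B$ has no pole of modulus $\theta$.

The pairs $(A,B)$ and $(A_c,B)$ have the same uncontrollable eigenvalues. Hence $A_c$ has no observable mode of modulus $\theta$ either, and $W_\rho$ is bounded on $(\theta,1]$. The claim follows from (21) and $\delta\ge\rho-\theta$. ∎

## 6. An Example with a Scalar Nonlinearity

Theorem 6 does not cover IQCs that exploit $d=1$ or the shape of the nonlinearity, such as those of Kharitenko (2026) and Vahedi Noori et al. (2026). Kharitenko (2026, Remark 5) suggests adding a terminal cost to the former. We now show that such extensions cannot bound the loss either, even among plants of order three.

For an integer $N\ge2$, let $x_t=\mathrm{col}(p_t,q_t,r_t)$ and
$$p_{t+1}=p_t-w_t,\quad q_{t+1}=q_t+N^{-2}(p_{t+1}-q_t),\quad r_{t+1}=0,\quad z_t=q_t+r_t.\tag{23}$$
This is a heavy-ball method whose first query point is displaced by $r_0$. Put $b:=\mathrm{col}(0,0,1)$.

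**Theorem 13.** For every $N\ge2$ there is an $m_N\in(0,1)$ such that the following holds for (23) with $L=1$ and $0<m\le m_N$.

(a) The loop has some rate $\theta<1$, so that OZF $1$-certificates exist. All trajectories with $x_0=bz_0$ satisfy $\|z_t\|\le\|z_0\|$ for all $t$.

(b) Every $1$-certificate for the single function $f:\mathbb R\to\mathbb R$ with $f'(z)=\max(z,mz)$ satisfies $X[b]\ge N/17$. This also holds for $m=0$.

**Proof.** (a) We use a Lyapunov function as in Ghadimi et al. (2015). Normalize $f(0)=0$. For $t\ge1$ we have $w_t=\nabla f(q_t)$ and
$$p_t=q_t+(N^2-1)(q_t-q_{t-1}).\tag{24}$$
Define $V_t:=\|p_t\|^2+2(N^2-1)f(q_{t-1})\ge0$. Since $f\in\mathcal S^0_{m,1}$,
$$\langle w_t,q_t-q_{t-1}\rangle\ge f(q_t)-f(q_{t-1}),\qquad\langle w_t,q_t\rangle\ge\max\{\|w_t\|^2,\ m\|q_t\|^2\}.$$
Expanding $\|p_t-w_t\|^2$ with (24) thus gives $V_{t+1}\le V_t-m\|q_t\|^2$ for $t\ge1$.

If $x_0=bz_0$, then $V_1=\|w_0\|^2\le\|z_0\|^2$. All $p_t$, and hence their convex combinations $q_t$, then have norm at most $\|z_0\|$.

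For general $x_0$, the decrease of $V_t$ and (24) give $\sum_t\|x_t\|^2\le c\|x_0\|^2$ with some $c>1$ independent of $d$ and $f$. By time invariance, the tails of this series shrink at least by the factor $1-1/c$ in each step. The loop therefore has a rate below one, and Theorem 10 applies.

(b) We use Lemma 3 with $x_0=0$, independent uniform signs $\phi_1,\dots,\phi_N$, and no later kicks.

First let $m=0$. Then $w_t\ge0$, which implies $p_t\le0$, $q_t\le0$ and $w_t\le1$. Since $w_0=0$, we get $|p_t|\le t-1$ and
$$|q_t|\le N^{-2}\sum_{j=1}^t|p_j|\le\tfrac12\quad\text{for }1\le t\le N.$$
Hence $w_t\ge\frac12$ whenever $\phi_t=1$, and $\mathbb E\,p_{N+1}\le-N/4$. For $t>N$ we have $z_t=q_t\le0$ and $w_t=0$, so that $z_t\to p_{N+1}$. Therefore $\mathbb E\,z_T^2>N^2/17$ for some $T>N$.

For this $T$, the expectation is continuous in $m$. The inequality thus persists on some interval $[0,m_N]$, and (9) gives $N^2/17\le N\,X[b]$. ∎

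## 7. Conclusions

For the triple momentum method with $\kappa\ge400$, we have determined the best amplitude bound certifiable by dimension-free IQCs up to an absolute factor. The OZF IQCs of Scherer (2023) attain it, and it exceeds the true amplitude by a factor of order at least $(\rho-\theta)^{-1/2}$. For a fixed controllable plant (1) with rate $\theta<1$, the best certified constant cannot diverge faster. We have not optimized the numerical constants or bounded the length of the multipliers.

The lower bounds concern the certificates of Definition 2. They do not cover regional sector conditions, time-varying multipliers, or filters whose initial state depends on $x_0$. The proof of Lemma 5 suggests that an initial cost, complementing the terminal one, is a natural way to overcome them.
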